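# Guaranteed bounds for optimal stopping problems using the meeting points of a scenario fan

Claude

*Autonomous unpublished manuscript*

We ask whether a scenario fan can certify the value of a stopping problem when no function class is prescribed for the continuation values. For a single factor with continuous paths, we show that the points at which the paths meet are enough. Given $n$ continuously observed paths of an unknown real-valued continuous strong Markov process, we pool paths where they meet and run the backward recursion with the resulting weights. For arbitrary bounded rewards, this gives a consistent upper bound with a finite sample guarantee. For monotone rewards and $T$ exercise dates, it gives a guaranteed interval of width $O(\sqrt{T/n})$ with explicit absolute constants. No smoothness, ellipticity or density is assumed. The result rests on a regression inequality: the expected squared errors of the pooled estimate, summed over all $n$ design points, are at most $1/2$. We prove that the width is minimax optimal up to a factor $\sqrt{\log T}$, and that no fixed grid of observation times achieves it.

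**Keywords:** Stochastic programming, Optimal stopping, Finite sample guarantees, Information relaxation, Minimax rates

## 1. Introduction

Finite-horizon stopping problems are commonly solved on a scenario fan, that is, a set of independent sample paths. Regression across the paths estimates the continuation values (Longstaff and Schwartz, 2001; Tsitsiklis and Van Roy, 2001), and testing the resulting policy gives a lower bound on the optimal value. Upper bounds usually require more than the fan. Dual methods need a penalty that is known to have mean zero (Rogers, 2002; Brown et al., 2010), and the stochastic mesh of Broadie and Glasserman (2004) uses the transition density.

Glanzer et al. (2025) proposed bounds with a prescribed confidence level that are computed from a one-factor fan. They assume that the continuation functions lie in a reproducing kernel Hilbert space and add a uniform confidence band at each stage. The bands involve constants of the unknown functions, and their widths accumulate over the stages. Other finite sample results likewise assume regularity, either of a kernel embedding (Multerer et al., 2026) or of the transition law. For example, Backhoff et al. (2022) obtain the rate $n^{-1/3}$ for scalar Markov chains with Lipschitz kernels. Some assumption is unavoidable. In a constrained stopping model, Wu and Rus (2026) show that no bound valid for all path laws can improve on the value under perfect foresight once the observations are non-atomic.

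However, a one-factor fan contains information that these approaches do not use: its paths cross. We ask whether the crossings can take the place of the function class, and how narrow the resulting bounds can be.

Our main contribution is an answer for all continuous real-valued strong Markov processes. We construct an estimate $\hat V_0$ of the optimal value $V_0$ from the continuously observed fan. For monotone rewards in $[0,1]$, such as that of a put, it satisfies

$$0\le \mathbb E\hat V_0-V_0\le\sqrt{\frac{T-1}{2n}},$$

together with explicit exponential bounds on both tails (Theorem 4.1). The upper confidence bound needs no monotonicity. To our knowledge, these are the first guaranteed bounds that shrink to the optimal value throughout this class.

Our second contribution is the regression inequality behind this result (Theorem 3.1). The conditional expectation of a monotone $[0,1]$-valued function is estimated without bias and with mean squared error at most $1/(2n)$. The corresponding rate for monotone regression on data pairs is $n^{-2/3}$ (Zhang, 2002). Exchanging paths at meeting times is classical (Karlin and McGregor, 1959; Hobson, 1998). For finite state spaces, pooling trajectories has been studied as Rao–Blackwellisation by Grünewälder and Obermayer (2011), and through asymptotic variances by Cheikhi and Russo (2023). What we add is a bound that depends on no feature of the process. Its proof was suggested by the fact that coalescing Brownian particles started in an interval spend a finite total time unmerged (Dorogovtsev, 2006).

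Finally, we prove two lower bounds on the width (Theorem 4.2). The growth in $T$ is unavoidable up to a logarithm. Moreover, if the paths are recorded only on a fixed finite grid, the worst-case width is at least $n^{-1/3}$ up to a logarithm, even for two dates.

Section 2 constructs the regression estimate, and Section 3 bounds its error. Section 4 derives the guaranteed bounds and the limits on their width. Section 5 treats examples, including binomial lattices and several independent factors, and Section 6 concludes. All lemmas are proved in Appendix A.

## 2. The pooled regression estimate

### 2.1. Setting and assumptions

Let $(S_u)_{0\le u\le T}$ be a real-valued process with deterministic $S_0$. We write $t$ for the integer dates and $u$ for continuous time. We assume:

**(A1) Continuity:** The paths of $S$ are continuous.

**(A2) Strong Markov property:** For each $t<T$ there is a probability kernel $P_{u,t+1}(s,\cdot)$, Borel in $(u,s)$, such that
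$$\mathbb E[g(S_{t+1})\mid\mathcal F^S_\rho]=(P_{\rho,t+1}g)(S_\rho)$$
for all bounded Borel $g$ and all stopping times $\rho\in[t,t+1]$. Here $\mathcal F^S$ is the usual augmentation of the natural filtration.

Let $\mathcal M$ denote the class of such processes. It contains the solutions of well-posed scalar stochastic differential equations with locally bounded, measurable, time-dependent coefficients. Absorbing, reflecting and sticky points are also allowed.

The fan $\mathcal S=(S^1,\dots,S^n)$ consists of independent copies of $S$. Let $(\mathcal F_u)$ be the usual augmentation of its filtration. Auxiliary random variables are independent of the fan and are included in $\mathcal F_0$. For a period $[t,t+1]$ and a bounded Borel $g$, the regression function is $f=P_{t,t+1}g$, and we set
$$Y^j_u=(P_{u,t+1}g)(S^j_u).$$

**Lemma 2.1.**

*(i) The $Y^j$ are pairwise orthogonal, bounded, continuous martingales with $Y^j_{t+1}=g(S^j_{t+1})$.*

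*(ii) If $g$ is nondecreasing, then almost surely, for all $u,j,k$, the inequality $S^j_u\le S^k_u$ implies $Y^j_u\le Y^k_u$.*

*(iii) There are Borel sets $A_t$ with $\mathbb P[S_t\in A_t]=1$ such that, for $s\in A_t$, the law $P_{t,t+1}(s,\cdot)$ is carried by $A_{t+1}$ and is stochastically nondecreasing in $s$.*

### 2.2. The pooling matrices

Fix any $0<\varepsilon\le n^{-3}$. During the period $[t,t+1]$ we maintain an $n\times n$ matrix $W$ with columns $w_1,\dots,w_n$, starting from the identity. Call a pair $j,k$ *unbalanced* if $\|w_j-w_k\|_\infty>\varepsilon$. The following *pooling step* is repeated for as long as possible within the period:

> Wait until the paths of an unbalanced pair meet, breaking ties between pairs lexicographically. Let $J$ be the set of all paths at the meeting point. Replace each column $w_l$, $l\in J$, by the mean of these columns.

Several steps may occur at the same instant. The matrix remains doubly stochastic. Each step reduces $\sum_{i,j}W_{ij}^2$ by more than $\varepsilon^2/2$, so there are fewer than $2n/\varepsilon^2$ steps, even if the paths meet infinitely often. The steps occur at stopping times. Write $W(u)$ for the matrix at time $u$, and $W_t$ for the final matrix of the period. Our estimate of $f(S^i_t)$ is

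$$\hat f_i=\sum_{j=1}^n (W_t)_{ij}\,g(S^j_{t+1}). \tag{1}$$

To interpret the weights, place $n$ tokens on the $n$ paths in uniformly random order. At each pooling step, shuffle the tokens on the paths in $J$ by an independent uniform permutation. Let $I^i_t$ be the path carrying token $i$ after the first $t$ periods, and put $\tilde S^i_t=S_t^{I^i_t}$.

**Lemma 2.2.** *Given the fan, each $(I^i_t)_t$ is a Markov chain with transition matrices $W_t$ and uniform marginals. Unconditionally, the vectors $(\tilde S^i_0,\dots,\tilde S^i_T)$, $i=1,\dots,n$, are independent copies of $(S_0,\dots,S_T)$.*

## 3. Distribution-free error bounds for regression functions

We control the error of (1) by a bounded potential. For a doubly stochastic matrix $W$, put $D(J)=\|\sum_{j\in J}w_j\|_\infty$, and for $y\in[0,1]^n$ define

$$G_W(y)=\iint_{0<a<b<1}D\big(\{j:a<y_j<b\}\big)\,da\,db-\frac\varepsilon2\sum_{j<k}|y_j-y_k|. \tag{2}$$

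**Lemma 3.1.**

*(i) Each $G_W$ is continuous, and all of them take values in a common interval of length at most $1/2$.*

*(ii) If the coordinates $y_l$, $l\in J$, coincide, then averaging the columns in $J$ does not change $G_W(y)$.*

*(iii) Let $O\subset(0,1)^n$ be open and convex, with $y_j\ne y_k$ on $O$ for every unbalanced pair. Then $G_W(y)+\sum_j\|w_j\|_\infty y_j^2$ is concave on $O$ in each coordinate separately.*

Define the error processes and their total quadratic variation by
$$\xi_i(u)=\sum_jW_{ij}(u)Y^j_u-Y^i_t,\qquad Q(u)=\sum_i\langle\xi_i\rangle_u.$$
Thus $\xi_i(t+1)=\hat f_i-f(S^i_t)$.

**Theorem 3.1 (Regression inequality).** *Let $S\in\mathcal M$. For bounded Borel $g$, each $\xi_i$ is a continuous martingale starting at zero, so $\mathbb E[\hat f_i\mid\mathcal F_t]=f(S^i_t)$. If $g:\mathbb R\to[0,1]$ is monotone, then*

$$\mathbb E\Big[\sum_{i=1}^n\big(\hat f_i-f(S^i_t)\big)^2\,\Big|\,\mathcal F_t\Big]\le\frac12
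\qquad\text{and}\qquad
\mathbb E\big[e^{Q(t+1)}\mid\mathcal F_t\big]\le2. \tag{3}$$

*Proof.* We proceed in three steps.

(i) Paths pooled at time $u$ share the same value $Y_u$, so pooling does not change $\xi_i$. Hence $\xi_i(u)=\sum_j\int_t^uW_{ij}\,dY^j$ is a bounded continuous martingale. The columns are probability vectors, so $\|w_j\|_2^2\le\|w_j\|_\infty$. By orthogonality,

$$dQ=\sum_j\|w_j\|_2^2\,d\langle Y^j\rangle\le d\Lambda,\qquad\text{where }\Lambda_u=\sum_j\int_t^u\|w_j\|_\infty\,d\langle Y^j\rangle. \tag{4}$$

(ii) Let $g$ be monotone with values in $[0,1]$. Replacing $g$ by $1-g$ if necessary, assume that it is nondecreasing. We claim that $G_{W(u)}(Y_u)+\Lambda_u$ is a supermartingale.

By Lemma 3.1(ii), this process does not change at pooling steps. Their number is bounded, so it suffices to consider an interval $[\rho,\rho']$ between consecutive steps, counting the ends of the period as endpoints. Let $r_j$ be the rank of $S^j_\rho$, with ties broken by label. The ranks and the current matrix $W$ are $\mathcal F_\rho$-measurable and take finitely many values, so we may treat them as fixed.

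An unbalanced pair does not meet in $[\rho,\rho')$. If $r_j<r_k$ for such a pair, Lemma 2.1(ii) therefore gives $Y^j\le Y^k$ throughout $[\rho,\rho']$. For $0<\eta<1$, set
$$Y^{j,\eta}=(1-\eta)Y^j+\frac{\eta\,r_j}{n+1}.$$
On $[\rho,\rho']$, the vector $Y^\eta$ stays in a fixed compact subset of
$$O=\{y\in(0,1)^n:\ y_j<y_k\text{ for every unbalanced pair with }r_j<r_k\}.$$

Mollify the function in Lemma 3.1(iii). Near this compact set, the mollified functions have nonpositive pure second derivatives and converge uniformly. Mixed derivatives do not contribute to Itô's formula, because the coordinates of $Y^\eta$ are orthogonal. Consequently,
$$G_W(Y^\eta)+\sum_j\|w_j\|_\infty(Y^{j,\eta})^2$$
is a supermartingale on $[\rho,\rho']$. Each square differs from $(1-\eta)^2\langle Y^j\rangle$ by a martingale. Making this replacement and letting $\eta\downarrow0$ proves the claim.

(iii) The claim, Lemma 3.1(i) and (4) give

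$$\mathbb E[Q(t+1)-Q(\rho)\mid\mathcal F_\rho]\le\tfrac12 \tag{5}$$

for every stopping time $\rho\in[t,t+1]$. Taking $\rho=t$ proves the first inequality in (3). By the energy inequality for continuous increasing processes (Dellacherie and Meyer, 1982, Chapter VI), the bound (5) implies $\mathbb E[Q(t+1)^k\mid\mathcal F_t]\le k!\,2^{-k}$ for all $k$. Summing the exponential series proves the second. □

**Corollary 3.1 (Consistency).** *Let $e(g)=n^{-1}\mathbb E\sum_i(\hat f_i-f(S^i_t))^2$. If $g$ has total variation $v$, then $e(g)\le v^2/(2n)$. For every bounded Borel $g$, we have $e(g)\to0$ as $n\to\infty$.*

*Proof.* The map $\sqrt e$ is a seminorm that vanishes on constants, so the first assertion follows from the Jordan decomposition. Unbiasedness, Jensen's inequality and double stochasticity give $e(h)\le\mathbb E\,h(S_{t+1})^2$ for bounded Borel $h$. The second assertion follows because step functions are dense in $L^2$ of the law of $S_{t+1}$. □

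**Remark 3.1.** The constant $1/2$ in (3) cannot be reduced below $1/4$. If all paths start the period at one point, every $\hat f_i$ is the sample mean, and the left-hand side is the variance of $g(S_{t+1})$.

## 4. Guaranteed bounds for optimal stopping problems

### 4.1. Problem formulation

Let $c_1,\dots,c_T:\mathbb R\to[0,1]$ be known Borel rewards, including any discounting. The optimal value is
$$V_0=\max_\tau\mathbb E[c_\tau(S_\tau)],$$
where $\tau$ ranges over stopping times in $\{1,\dots,T\}$. Dynamic programming gives
$$V_T=c_T,\qquad \Phi_t=P_{t,t+1}V_{t+1},\qquad V_t=\max\{c_t,\Phi_t\}\quad(1\le t<T),$$
and $V_0=\Phi_0(S_0)$. The first date $\tau^*$ with $c_t(S_t)=V_t(S_t)$ is optimal.

We call the rewards *monotone* if they are all nondecreasing or all nonincreasing. In that case, Lemma 2.1(iii) and backward induction show that $V_t$ is monotone on $A_t$. It therefore agrees almost surely with a monotone function from $\mathbb R$ to $[0,1]$, to which Theorem 3.1 applies.

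### 4.2. The bounding procedure

The procedure has three steps:

(i) Set $\hat V^i_T=c_T(S^i_T)$ for each path $i$.

(ii) For $t=T-1,\dots,1$, set
$$\hat V^i_t=\max\Big\{c_t(S^i_t),\ \sum_j(W_t)_{ij}\hat V^j_{t+1}\Big\}.$$

(iii) Return $\hat V_0=n^{-1}\sum_i\hat V^i_1$.

No confidence band is added during the recursion. By Lemma 2.2, $\hat V_0$ is the optimal value for a decision maker who follows one token and knows the entire fan, but not the future shuffles. It is thus an information relaxation that needs no penalty. For $n=1$ it is the value under perfect foresight.

**Theorem 4.1 (Guaranteed bounds).** *Let $S\in\mathcal M$, $n\ge1$ and $x>0$.*

*(a) For arbitrary rewards, $\mathbb E\hat V_0\ge V_0$ and*
$$\mathbb P\Big[V_0>\hat V_0+\sqrt{\frac{x}{2n}}\Big]\le e^{-x}. \tag{6}$$
*Moreover, $\mathbb E|\hat V_0-V_0|\to0$ as $n\to\infty$.*

*(b) For monotone rewards, $\mathbb E\hat V_0-V_0\le\sqrt{(T-1)/(2n)}$ and*
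$$\mathbb P\Big[\hat V_0-\sqrt{\frac{2(T+x)(1+x)}{n}}\le V_0\le\hat V_0+\sqrt{\frac{x}{2n}}\Big]\ge1-3e^{-x}. \tag{7}$$

*Proof.* (i) *The upper bound.* Apply the rule $\tau^*$ to each token path $\tilde S^i$, and let $\bar c$ be the average reward. This rule is admissible in the relaxed problem, so $\hat V_0\ge\mathbb E[\bar c\mid\mathcal S]$. By Lemma 2.2, $\bar c$ is an average of $n$ independent $[0,1]$-valued variables with mean $V_0$. Hence $\mathbb E\hat V_0\ge V_0$. Jensen's inequality and Hoeffding's lemma give, for $\lambda>0$,
$$\mathbb Ee^{\lambda(V_0-\hat V_0)}\le\mathbb Ee^{\lambda(V_0-\bar c)}\le e^{\lambda^2/(8n)},$$
which implies (6).

(ii) *The gain from the relaxation.* Let $\xi_{t,i}$ be the error processes of period $t$ for $g=V_{t+1}$, and let $Q_t$ be their total quadratic variation over the period. Follow one token, omitting its index, and define
$$N_0=0,\qquad N_u=N_t+\xi_{t,I_t}(u)\quad(t\le u\le t+1).$$
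Since $I_t$ is $\mathcal F_t$-measurable, $N$ is a continuous $(\mathcal F_u)$-martingale.

Now condition on the fan. The variable $N_{t+1}$ is determined by $\mathcal S,I_0,\dots,I_t$, and
$$\mathbb E[V_{t+1}(\tilde S_{t+1})\mid\mathcal S,I_0,\dots,I_t]=\Phi_t(\tilde S_t)+N_{t+1}-N_t.$$
Thus, given the fan, $V_t(\tilde S_t)-N_t$ is a supermartingale starting at $V_0$. Optional stopping and $c_t\le V_t$ yield

$$\hat V_0-V_0\le\mathbb E\Big[\max_{1\le t\le T}N_t\,\Big|\,\mathcal S\Big]. \tag{8}$$

(iii) *The bias.* Because $I_t$ is uniform given the fan,
$$e_t:=\mathbb E(N_{t+1}-N_t)^2=\frac1n\,\mathbb E\sum_i\xi_{t,i}(t+1)^2.$$
Put $L_t=\max_{1\le s\le t}N_s-N_t$, the maximum being over dates. Then $L_1=0$ and $L_{t+1}=(L_t-N_{t+1}+N_t)_+$, so $\mathbb EL_{t+1}^2\le\mathbb EL_t^2+e_t$. As $\mathbb EN_T=0$, inequality (8) gives

$$\mathbb E\hat V_0-V_0\le\mathbb EL_T\le\Big(\sum_{t=1}^{T-1}e_t\Big)^{1/2}. \tag{9}$$

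The last step is the maximal inequality of Dubins and Schwarz (1988). For monotone rewards, $e_t\le1/(2n)$ by Theorem 3.1. In general, $e_t\to0$ by Corollary 3.1. Together with (6), this proves convergence in $L^1$.

(iv) *The lower bound.* For $\lambda>0$, let $Z=\sup_u(\lambda N_u-\lambda^2\langle N\rangle_u/2)$. From (8),
$$\hat V_0-V_0\le\frac{\mathbb E[Z\mid\mathcal S]}\lambda+\frac\lambda{2n}\sum_{t=0}^{T-1}Q_t.$$
The maximal inequality for the exponential supermartingale gives $\mathbb P[Z>z]\le e^{-z}$. By Markov's and Jensen's inequalities,
$$\mathbb P\big[\mathbb E[Z\mid\mathcal S]>1+x\big]\le\mathbb E(Z-x)_+\le e^{-x}.$$
Iterating (3) gives $\mathbb E\exp(\sum_tQ_t)\le2^T$, so $\mathbb P[\sum_tQ_t>T+x]\le e^{-x}$. Choosing $\lambda=\sqrt{2n(1+x)/(T+x)}$ and combining with (6) proves (7). □

### 4.3. Limits on the width

Call a data-dependent interval *guaranteed* if it contains $V_0$ with probability at least $0.9$ for every $S\in\mathcal M$.

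**Theorem 4.2 (Minimal width).** *Let $c_t(s)=\min\{s_+,1\}$ for all $t$. There are absolute constants $\gamma>0$, $T_0$ and $n_0$ such that the following hold.*

*(a) If $T\ge T_0$ and $n\ge T\log^3T$, every guaranteed interval based on the continuously observed fan has, for some $S\in\mathcal M$, expected width at least*
$$\gamma\sqrt{\frac{T}{n\log T}}.$$

*(b) Let $T=2$ and $n\ge n_0$. Suppose that the paths are observed only at a deterministic finite set of times, which may depend on $n$. Then every guaranteed interval has, for some $S\in\mathcal M$, expected width at least $\gamma\,n^{-1/3}(\log n)^{-2/3}$.*

We use the moment-matching method of Lepski et al. (1999) and Cai and Low (2011), which Wu and Rus (2026) apply to stopping problems with finitely many states. Let $F$ be the standard normal distribution function.

**Lemma 4.1.** *There are absolute constants $\gamma_0,\gamma_1\in(0,1)$ and $m_0$ with the following property. Let $m\ge m_0$ and $\ell=\log m$, and let $H,M>0$ satisfy $HM^2\le\ell$ and $M\le\gamma_0/\ell$. For $\theta\in[-M,M]^m$, let*
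$$v(\theta)=v_*+\sum_{k=1}^mp_k\big(F(\alpha_k+\theta_k)-F(\alpha_k)\big)_+,$$
*where $v_*$ is a constant, $\alpha_k\in[0,1]$ and $1/(8m)\le p_k\le1/m$. Suppose that the data can be simulated, without knowing $\theta$ and within total variation distance $1/20$, from independent $Z_k\sim\mathcal N(\theta_k,1/H)$. Then an interval that covers $v(\theta)$ with probability at least $0.9$ for all $\theta$ has expected width at least $\gamma_1M/\ell$ for some $\theta$.*

*Proof of Theorem 4.2.* For a Brownian motion $B$, define
$$\Gamma^{\alpha,\theta}_u=F\Big(\frac{\alpha+\theta u+B_u}{\sqrt{1-u}}\Big),\qquad0\le u<1.$$
This process starts at $F(\alpha)$ and extends continuously to $u=1$. There it equals $1$ with probability $F(\alpha+\theta)$, and $0$ otherwise.

The processes below consist of finitely many phases, each driven by fresh noise on its own rescaled clock $u\in[0,1]$. Inside a phase, the motion is either determined by the current state or is an invertible function of a Brownian motion with drift. Hence (A1) and (A2) hold. We also use the Chernoff bound that a binomial variable exceeds $H$ with probability at most $2^{-H}$ when $H$ is at least six times its mean.

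(a) Let $m=\lfloor T/2\rfloor$, $p=1/(2m)$, $\alpha=F^{-1}(p)$ and $S_0=0$. Round $k=1,\dots,m$ lasts two periods.

- During $[2k-2,2k-1]$, the state first moves linearly to $0$ and then follows $\frac34u\,\Gamma_u^{\alpha,0}$. It ends at $3/4$ with probability $p$, in which case we call the path *selected*, and at $0$ otherwise.
- During $[2k-1,2k]$, an unselected path stays at $0$. A selected path follows $\frac12+\frac12\Gamma_u^{0,\theta_k}$ and ends at $1/2$ or $1$.

If $T$ is odd, the state is constant in the last period.

After any round, the probability of a later selection is at most $mp=1/2$. It is therefore optimal to stop within the first round in which the path is selected, at whichever of its two dates has the larger expected reward. Thus
$$V_0=\sum_{k=1}^mp(1-p)^{k-1}\Big[\frac34+\frac12\big(F(\theta_k)-F(0)\big)_+\Big],$$
which has the form required by Lemma 4.1.

The number of paths selected in round $k$ is binomial with parameters $n$ and $p$, whatever $\theta$ is. Put $H=\lceil4n/m\rceil$. Except with probability $m2^{-H}\le1/20$, the fan can be simulated from $H$ Brownian motions with drift $\theta_k$ for each $k$. By sufficiency, these can in turn be simulated from the mean $Z_k$ of their endpoints. Take $M=\gamma_0\sqrt{\ell/H}$. Since $H\ge\ell^3$, the lemma applies and gives width at least $\gamma_0\gamma_1/\sqrt{H\ell}$, as claimed.

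(b) Let $m=\lceil(4n/\log n)^{1/3}\rceil$, $M=1/(3m)$ and $\alpha_k=k/m$. Choose a nondecreasing step function $h$ such that $h(B_1)$ is uniform on the points $F(\alpha_k)$.

In the first period, the state follows $\mathbb E[h(B_1)\mid B_u]$. In the second, it moves linearly from $F(\alpha_k)$ to $F(\alpha_k+\theta_k)$ and then follows $\Gamma^{\alpha_k+\theta_k,0}$. The linear segments for different $k$ do not meet, and the transition law of the last phase does not depend on $k$. Compress the motion of each period into a subinterval containing no observation time, and hold the state constant elsewhere. The observations then reveal only $(S_1,S_2)$, and
$$V_0=\frac1m\sum_{k=1}^m\Big[F(\alpha_k)+\big(F(\alpha_k+\theta_k)-F(\alpha_k)\big)_+\Big].$$

Given $S_1=F(\alpha_k)$, the value $S_2$ is a known function of one $\mathcal N(\theta_k,1)$ variable. The simulation in (a) therefore works with $H=\lceil8n/m\rceil$. For large $n$, we have $HM^2\le n/m^3\le\ell$ and $M\le\gamma_0/\ell$. The lemma gives width at least $\gamma_1/(3m\ell)$, which is of the stated order. □

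## 5. Examples: Bounds for Bermudan-style options

### 5.1. A put on one asset

Consider a put with strike $K$ on a nonnegative price in $\mathcal M$, with a nonnegative interest rate. Dividing the discounted payoff by $K$ gives monotone rewards in $[0,1]$. For three exercise dates, as in Glanzer et al. (2025), taking $x=\log60$ in (7) gives the 95% interval
$$\Big[\hat V_0-\frac{8.51\,K}{\sqrt n},\ \hat V_0+\frac{1.44\,K}{\sqrt n}\Big]$$
in monetary units. At $n=1000$ this is much wider than the intervals they report for the Black–Scholes model. On the other hand, it holds throughout $\mathcal M$, needs no estimated constants, and includes the sampling error of the final average.

### 5.2. Binomial lattices

The results also have a fully discrete form. Consider a Markov chain with steps $\pm1$, a fixed initial state, and unknown up-probabilities that may differ at every node. Allow any finite number of steps between exercise dates. The *plug-in value* is the optimal value obtained when each up-probability is replaced by its observed frequency.

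**Corollary 5.1 (Lattices).** *Theorem 4.1 holds for the plug-in value. In particular, its bounds do not depend on the number of nodes or steps.*

*Proof.* Interpolate a step from a node $z$ with up-probability $F(\alpha)$ by $z+u(2\Gamma^{\alpha,0}_u-1)$, or linearly if that probability is $0$ or $1$. Distinct nodes at the same time are at least two units apart, so paths leaving different nodes cannot meet before the step ends. The interpolated process belongs to $\mathcal M$.

There are only finitely many possible samples of the chain. For sufficiently small $\varepsilon$, pooling therefore equalises the columns of all paths at a common node, and no pooling occurs inside a step. A token then moves up with exactly the observed frequency, so $\hat V_0$ is the plug-in value. □

### 5.3. Several independent assets

Let $S$ have $d$ independent coordinates, each in $\mathcal M$. Compute the matrices $W_t^{(k)}$ for each coordinate separately. Run the recursion on all $n^d$ combinations of coordinate paths with transition matrices $W_t^{(1)}\otimes\dots\otimes W_t^{(d)}$, and let $\hat V_0$ be the average at date 1. The next result covers, for example, basket puts.

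**Corollary 5.2 (Independent factors).** *Suppose that the Borel rewards $c_t:\mathbb R^d\to[0,1]$ are all coordinatewise nondecreasing, or all coordinatewise nonincreasing. Then (6) holds, and for $0<\beta<1$,*
$$0\le\mathbb E\hat V_0-V_0\le\sqrt{\frac{d(T-1)}{2n}},\qquad
\mathbb P\Big[V_0<\hat V_0-\sqrt{\frac{2dT}{n\beta}}\Big]\le\beta.$$

*Proof.* Place and shuffle the tokens independently in each coordinate. The $n$ vector-valued token paths are then independent copies of $S$ at the dates, so step (i) of Theorem 4.1 applies.

By Lemma 2.1(iii), $V_{t+1}$ is coordinatewise monotone on the product of the sets $A_{t+1}^{(k)}$. Replace the true transition kernels by the pooled ones, one coordinate at a time. This writes each one-period error as a sum of $d$ terms. Given $\mathcal F_t$ and the fans of the first $k-1$ coordinates, the earlier terms are known, and the $k$th term is a one-factor error for a monotone $[0,1]$-valued function. By Theorem 3.1, the terms are centred and orthogonal, and $e_t\le d/(2n)$.

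Inequalities (8) and (9) now hold with $N$ defined at the dates, and (9) gives the bias bound. Doob's inequality gives $\mathbb E\max_tN_t^2\le2dT/n$. The tail bound follows from (8) and the inequalities of Jensen and Markov. □

## 6. Conclusion

For a continuous one-factor strong Markov process, the meeting points of a scenario fan can replace a function class for the continuation values. With monotone rewards, they yield guaranteed bounds of width $O(\sqrt{T/n})$ whose constants are absolute. For a fixed number of dates, this is the rate of plain Monte Carlo evaluation of a known policy.

These results concern statistical accuracy. Our bound on the number of pooling steps is polynomial but large, and we have not tested the procedure numerically. Outside the lattice case, it needs the meetings between exercise dates, and Theorem 4.2(b) shows that no fixed grid can replace them uniformly over $\mathcal M$. It remains open whether the factor $\sqrt{\log T}$ between our upper and lower bounds can be removed, and whether the bias of $\hat V_0$ is of order $n^{-1/2}$ uniformly in the number of dates for a fixed regular diffusion.

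## Appendix A. Proofs of Lemmas

### Proof of Lemma 2.1

(i) As a Borel function of $(u,S^j_u)$, the process $Y^j$ is predictable in the filtration of $S^j$. By (A2), it agrees at every stopping time with the càdlàg martingale closed by $g(S^j_{t+1})$. The optional section theorem makes the two indistinguishable, and a predictable càdlàg martingale is continuous. By independence, these martingales and their products over distinct paths remain martingales in $(\mathcal F_u)$. This gives orthogonality.

(ii) Fix $u$, and let $\rho$ be the first meeting time of $S^j$ and $S^k$ from $u$ onwards, capped at $t+1$. On $\{S^j_u\le S^k_u\}$, the paths either meet at $\rho$ or finish the period in the same order. In both cases $Y^j_\rho\le Y^k_\rho$, so optional stopping gives $Y^j_u\le Y^k_u$. This holds simultaneously for all rational $u$. Continuity extends it to every time with $S^j_u<S^k_u$, and the case of equality is immediate.

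(iii) Let $\mu$ be the law of $S_t$, and take $g=\mathbf 1_{(q,\infty)}$ with $q$ rational. Apply (ii) to two independent copies. By Fubini's theorem, $\mu$-almost every $s$ satisfies
$$(s-z)(f(s)-f(z))\ge0\quad\text{for }\mu\text{-almost every }z.$$
Discard all other $s$, and also the $\mu$-null set of those $s$ with $\mu([s,s'])=0$ for some $s'>s$. For two remaining points $s<s'$, some $z\in[s,s']$ satisfies the displayed inequality for both. Hence $f(s)\le f(z)\le f(s')$.

Intersecting over $q$ gives a set of full measure on which the kernel is stochastically nondecreasing. Finally, start from $A_T=\mathbb R$ and work backwards, removing the null set on which $P_{t,t+1}(s,A_{t+1})<1$. □

### Proof of Lemma 2.2

Given the fan, each shuffle moves a token according to the averaging matrix on $J$. The pooling step multiplies $W$ on the right by this same matrix. Double stochasticity preserves the uniform law, which proves the first assertion.

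For bounded Borel $g_1,\dots,g_n$, consider the product over $i$ of $P_{u,t+1}g_i$ evaluated at the current position of token $i$. Between pooling steps, this is a product of bounded martingales belonging to distinct independent paths, and hence a martingale. A shuffle changes no token's position. Therefore
$$\mathbb E\Big[\prod_ig_i(\tilde S^i_{t+1})\,\Big|\,\mathcal F_t\Big]=\prod_i(P_{t,t+1}g_i)(\tilde S^i_t),$$
and induction on $t$ proves the second assertion. □

### Proof of Lemma 3.1

(i) We have $0\le D\le1$, so continuity follows by dominated convergence. The coordinates of $y$ divide $[0,1]$ into $n+1$ gaps. The integrand in (2) vanishes when $a$ and $b$ lie in the same gap. By the Cauchy–Schwarz inequality, such pairs have area at least $1/(2(n+1))$. Also, $\sum_{j<k}|y_j-y_k|\le n^2/4$, because each level separates at most $n^2/4$ pairs. Thus
$$-\frac1{8n}\le G_W\le\frac12-\frac1{2(n+1)},$$
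and this interval has length at most $1/2$.

(ii) Each set $\{j:a<y_j<b\}$ contains all of $J$ or none of it. The sum of its columns is therefore unchanged.

(iii) Fix $j$ and vary $z=y_j$. By continuity and the openness of $O$, we may assume that the other coordinates are distinct. Put
$$R(a,b)=\{l\ne j:a<y_l<b\},\qquad\delta(R)=D(R\cup\{j\})-D(R).$$
Up to a constant, the double integral in (2) equals $\int_0^z\int_z^1\delta(R(a,b))\,db\,da$. Away from the other coordinates, its derivative is

$$\int_z^1\delta(R(z,b))\,db-\int_0^z\delta(R(a,z))\,da. \tag{A.1}$$

Between consecutive coordinates, (A.1) has slope $-2\delta(\emptyset)=-2\|w_j\|_\infty$. The term $\|w_j\|_\infty z^2$ cancels this curvature.

It remains to examine the jump of (A.1) when $z$ passes some $y_k$. Inside $O$, this is possible only if $\|w_j-w_k\|_\infty\le\varepsilon$. The jump is an integral, over a set of total length one, of terms $\delta(R)-\delta(R\cup\{k\})$ with $j,k\notin R$. Writing $r=\sum_{l\in R}w_l$, such a term equals
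$$\|r+w_j\|_\infty+\|r+w_k\|_\infty-\|r\|_\infty-\|r+w_j+w_k\|_\infty.$$
This is at most $\varepsilon$, since
$$\|r+w_j\|_\infty+\|r+w_k\|_\infty\le\|2r+w_j+w_k\|_\infty+\varepsilon\le\|r\|_\infty+\|r+w_j+w_k\|_\infty+\varepsilon.$$
The last term in (2) contributes a jump of $-\varepsilon$ to the derivative. The function in (iii) is thus continuous and piecewise linear in $z$ with nonincreasing slopes, so it is concave. □

### Proof of Lemma 4.1

We use Cai and Low (2011, Lemma 1), together with Bernstein's estimate for the best polynomial approximation of $|z|$. They give an absolute constant $\kappa\in(0,1)$ with the following property. For each even $q\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $q$ and for which
$$\int|z|\,d(\nu_1-\nu_0)\ge2\kappa/q.$$

Take the smallest even $q\ge8\ell$, so that $q\le10\ell$. Under prior $h\in\{0,1\}$, let the $\theta_k/M$ be independent with law $\nu_h$. We have $F'(\alpha_k)\ge1/5$ and
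$$\big|\big(F(\alpha_k+z)-F(\alpha_k)\big)_+-F'(\alpha_k)z_+\big|\le z^2.$$
With $\gamma_0=\kappa/200$, it follows that
$$\Delta:=\mathbb E_1v-\mathbb E_0v\ge\frac18\Big(\frac{\kappa M}{50\ell}-2M^2\Big)\ge\frac{\kappa M}{800\ell}.$$
Under either prior, $\operatorname{Var}v\le M^2/m$. For large $m$, Chebyshev's inequality therefore gives $\mathbb P_h[|v-\mathbb E_hv|>\Delta/4]\le1/20$.

Let $\varphi_0,\varphi_1$ be the marginal densities of $\sqrt HZ_k$ under the two priors, and let $\varphi=F'$. The means $\sqrt H\theta_k$ are bounded by $\sqrt\ell$, and their moments agree up to order $q$. Expanding in Hermite polynomials gives
$$\int\frac{(\varphi_1-\varphi_0)^2}{\varphi}\le4\sum_{j>q}\frac{\ell^j}{j!}\le4\sum_{j>q}e^{-j}\le4m^{-8}.$$
By the Cauchy–Schwarz inequality, the total variation distance is at most $m^{-4}$ for one coordinate, and hence at most $m^{-3}$ for all of them. The two marginal laws of the data are consequently within distance $3/20$.

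Under prior 0, the interval contains a point at most $\mathbb E_0v+\Delta/4$ with probability at least $0.85$. Under prior 1, it contains a point at least $\mathbb E_1v-\Delta/4$ with probability at least $0.85$. The latter event then has probability at least $0.7$ under prior 0. So under prior 0 the width is at least $\Delta/2$ with probability at least $0.55$, which proves the lemma. □
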